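# Bilevel invex equilibrium problems with non-affine reversible kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** We study bilevel invex equilibrium problems of Hartman-Stampacchia type and of Minty type on closed invex subsets of $R^n$. The existence theorem of Chen, Wan and Zou requires a kernel $\eta$ that is affine in its first argument, and a compact convex set at each level. We remove these requirements. Our kernel vanishes on the diagonal, is continuous in its second argument, and satisfies two directional conditions along its own segments (it is *radial* and *reversible*). The bifunctions are positively homogeneous and continuous in the direction, and satisfy a semistrict prequasiinvexity condition. For a subodd, $\eta$-pseudomonotone and $\eta$-hemicontinuous lower level, we give a coercivity condition that is necessary and sufficient for its solution set to be nonempty and compact. This condition makes the bilevel solution sets nonempty and compact when the upper level has the same three properties. For the Hartman-Stampacchia problem, upper semicontinuity may replace them at the upper level. Compact counterexamples show that neither reversibility nor the prequasiinvexity condition can be deleted.

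**Keywords** Bilevel invex equilibrium problem · Non-affine kernel · Variational-like inequality · Existence · Coercivity

## 1 Introduction

Equilibrium problems in the sense of Blum and Oettli [2] include optimization problems and variational inequalities. Noor [18] considered their invex version, in which the direction $z-y$ is replaced by a kernel $\eta(z,y)$, and Guu and Li [10] treated vector-valued problems of this kind on nonconvex sets. Bilevel equilibrium problems were proposed by Moudafi [17]. Their existence theory was developed further in [3,4,8], among other works.

Throughout, $K\subseteq R^n$ is nonempty and closed, $\eta:K\times K\to R^n$, and $\Phi,\Psi:K\times R^n\to R$. For $\Theta:K\times R^n\to R$ and $D\subseteq K$, put
$$g_\Theta(z,y)=\Theta(z,-\eta(z,y)),$$
$$HS(\Theta,D)=\{y\in D:\Theta(y,\eta(z,y))\ge0\ \ \forall z\in D\},$$
$$M(\Theta,D)=\{y\in D:g_\Theta(z,y)\le0\ \ \forall z\in D\}.$$
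Chen, Wan and Zou [5] introduced the bilevel invex equilibrium problems of Hartman-Stampacchia type (HSBEP) and of Minty type (MBEP). Their solution sets are, respectively,
$$\aleph_{HS}=HS(\Phi,S_{HS}),\quad\text{where } S_{HS}=HS(\Psi,K),\tag{1.1}$$
$$\aleph_M=M(\Phi,S_M),\quad\text{where } S_M=M(\Psi,K).\tag{1.2}$$
The following notions are needed to state their result and ours.

**Definition 1.1** [18] A set $D\subseteq K$ is *invex* if $y+t\eta(z,y)\in D$ for all $y,z\in D$ and $t\in[0,1]$.

**Definition 1.2** [5,10] On an invex set $D$, the bifunction $\Theta$ is

(i) *$\eta$-pseudomonotone* if $\Theta(y,\eta(z,y))\ge0$ implies $g_\Theta(z,y)\le0$, for $y,z\in D$;

(ii) *$\eta$-hemicontinuous* if $t\mapsto\Theta(y+t\eta(z,y),-\eta(z,y))$ is continuous at $0^+$, for $y,z\in D$;

(iii) *subodd* if $\Theta(y,d)+\Theta(y,-d)\ge0$, for $y\in D$ and $d\in R^n$;

(iv) *generalized subodd* if $\sum_j\Theta(y,d_j)\ge0$ whenever $y\in D$ and $d_1+\dots+d_m=0$.

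We say that $\Theta$ satisfies **(P)** on $D$ if (i)–(iii) hold. It satisfies **(U)** on $D$ if $y\mapsto\Theta(y,\eta(z,y))$ is upper semicontinuous on $D$ for each $z\in D$.

**Definition 1.3** Let $D$ be invex. A function $f:D\to R$ is *preinvex* [19] ("invex" in [5]) if
$$f(y+t\eta(z,y))\le(1-t)f(y)+tf(z),\quad\forall y,z\in D,\ t\in(0,1).$$
We denote by $\mathcal Q(D)$ the class of continuous functions $f:D\to R$ such that
$$f(y+t\eta(z,y))\le\max\{f(y),f(z)\},\quad\forall y,z\in D,\ t\in(0,1),\tag{1.3}$$
with strict inequality whenever $f(z)<f(y)$.

*Remark 1.1* The class $\mathcal Q(D)$ contains the continuous preinvex functions. It also contains the continuous functions that are both prequasiinvex and semistrictly prequasiinvex in the sense of [20]. By continuity, (1.3) extends to $t\in[0,1]$, so the sublevel sets of any $f\in\mathcal Q(D)$ are invex.

The main theorem of [5] (Theorem 2.1 there) asserts that $\aleph_{HS}$ and $\aleph_M$ are nonempty, compact and invex under the following hypotheses. The data are given on a closed convex set $\mathcal K\supseteq K$.

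- (A0) $K$ is invex, $\eta(y,y)=0$, and $\eta(y+t\eta(z,y),y)=t\eta(z,y)$ for $y,z\in K$ and $t\in(0,1)$.
- (A1) $\eta$ is affine in the first argument and continuous in the second.
- (A2) $\Phi$ and $\Psi$ are positively homogeneous and continuous in the second argument, $\eta$-pseudomonotone, generalized subodd and $\eta$-hemicontinuous.
- (A3) $g_\Phi(z,\cdot)$ and $g_\Psi(z,\cdot)$ are preinvex on $K$ for $z\in K$.
- (A4) For some nonempty compact convex $\Omega\subseteq K$, each $y\in\mathcal K\setminus\Omega$ admits $z\in\Omega$ with $g_\Psi(z,y)>0$.
- (A5) For some nonempty compact convex $\Xi\subseteq S_{HS}$, each $x\in S_{HS}\setminus\Xi$ admits $y\in\Xi$ with $g_\Phi(y,x)>0$.

The value $+\infty$ is allowed for $\Phi$ and $\Psi$ in [5], but these hypotheses exclude it.

Affinity in (A1) serves to apply the Fan-KKM theorem [9] on ordinary convex hulls. This is the usual route for variational-like inequalities as well (see, e.g., [14,15]). General existence results on nonconvex sets assume other structure: the finite intersection property or cyclic quasimonotonicity in Cotrina and Svensson [6], and a nonzero Euler characteristic in Ben-El-Mechaiekh and Kryszewski [1]. We work instead with the segments defined by $\eta$, under the following conditions.

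**Definition 1.4** Let $K$ be invex. The kernel $\eta$ is

(i) *radial* if, for all $y,z\in K$ and $t\in(0,1)$, we have $\eta(y,y)=0$, the map $\eta(z,\cdot)$ is continuous, and
$$\eta(y+t\eta(z,y),y)=\alpha(z,y,t)\,\eta(z,y),\tag{1.4}$$
where $\alpha$ is positive and lower semicontinuous in $y$;

(ii) *reversible* if, for all $y,z\in K$,
$$-\eta(z,y)\in\operatorname{cl}\{\beta\,\eta(y,y+s\eta(z,y)):\beta>0,\ 0<s<1\}.\tag{1.5}$$

Reversibility says that, from suitable points of a segment, the direction back to its origin is arbitrarily close to the opposite of the outgoing direction. Conditions (A0) and (A1) imply both properties (Lemma 2.1).

Our main result, Theorem 2.2, improves the theorem of [5] as follows.

1. It holds for every radial reversible kernel, with no convex superset $\mathcal K$.
2. Preinvexity is weakened to membership in $\mathcal Q(K)$, and generalized suboddness to suboddness.
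3. Condition (A5), which presupposes that the lower level is solvable, is deleted.
4. Condition (A4) is replaced by a condition that is necessary and sufficient for $S_{HS}$ to be nonempty and compact.
5. For (HSBEP), the upper level may satisfy (U) in place of any monotonicity.

To our knowledge, existence for this class of kernels is new even for a single level.

## 2 Main results

In this section $K$ is invex, and every bifunction $\Theta,\Phi,\Psi$ is positively homogeneous and continuous in its second argument. In particular, $\Theta(y,0)=0$. We first identify some reversible kernels and compare the two types of solutions. We then prove existence on compact invex sets and pass to the bilevel problems.

**Lemma 2.1** *Let $\eta(y,y)=0$ and let $\eta(z,\cdot)$ be continuous, for all $y,z\in K$. Then $\eta$ is radial and reversible in each of the following cases:*

*(i) $\eta$ is radial and each $\eta(\cdot,y)$ is the restriction of an affine map on $\operatorname{co}K$;*

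*(ii) $\eta$ is radial and skew, that is, $\eta(y,z)=-\eta(z,y)$;*

*(iii) $\eta(y,y+t\eta(z,y))=-t\eta(z,y)$ for all $y,z\in K$ and $t\in[0,1]$. This is the first half of Condition C of Mohan and Neogy [16].*

*Proof* Write $d=\eta(z,y)$ and $y_s=y+sd$.

(i) Let $V$ be the span of $K-K$. Then $\eta(z,y)=A(y)(z-y)$, where $A(y):V\to R^n$ is linear. The map $A$ is continuous, because $A(y)(z-z')=\eta(z,y)-\eta(z',y)$. Since $y+d\in K$, we have $d\in V$. By (1.4), $A(y)d=2\alpha d$ with $\alpha=\alpha(z,y,\frac12)$. Hence
$$\frac{\eta(y,y_s)}{2\alpha s}=-\frac{A(y_s)d}{2\alpha}\to-d\quad\text{as }s\to0^+.$$

(ii) Here $\eta(y,y_s)=-\alpha(z,y,s)d$.

(iii) Reversibility is immediate. Since $y=y_s+\eta(y,y_s)$, the hypothesis with $t=1$ gives $\eta(y_s,y)=-\eta(y,y_s)=sd$. □

The first part of the next lemma is the Minty-type argument of [5,10], adapted to (1.4).

**Lemma 2.2** *Let $\eta$ be radial and let $D\subseteq K$ be closed and invex.*

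*(i) If $\Theta$ satisfies (P) on $D$, then $HS(\Theta,D)=M(\Theta,D)$, and this set is closed. It is invex if $g_\Theta(z,\cdot)\in\mathcal Q(D)$ for all $z\in D$.*

*(ii) If $y\in HS(\Theta,D)$ and $y\notin\operatorname{cl}(K\setminus D)$, then $y\in HS(\Theta,K)$.*

*Proof* (i) Pseudomonotonicity gives $HS(\Theta,D)\subseteq M(\Theta,D)$. Conversely, let $y\in M(\Theta,D)$ and $z\in D$. Put $d=\eta(z,y)$ and $y_t=y+td$. Then
$$0\ge g_\Theta(y_t,y)=\alpha(z,y,t)\,\Theta(y_t,-d),\quad t\in(0,1).$$
Hemicontinuity yields $\Theta(y,-d)\le0$, and suboddness yields $\Theta(y,d)\ge0$. The remaining claims hold because $M(\Theta,D)$ is an intersection of sublevel sets of the continuous functions $g_\Theta(z,\cdot)$.

(ii) Let $z\in K$. For small $t>0$ the point $y_t=y+t\eta(z,y)$ lies in $D$. Therefore $0\le\Theta(y,\eta(y_t,y))=\alpha(z,y,t)\,\Theta(y,\eta(z,y))$. □

A compact invex set need not be contractible, or even connected. The next lemma provides a substitute for a contraction, as far as finitely many functions of $\mathcal Q(D)$ are concerned.

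**Lemma 2.3** *Let $D\subseteq K$ be compact and invex, and let $\eta$ be continuous in its second argument. Let $\mathcal G\subseteq\mathcal Q(D)$ be finite, $z\in D$ and $\varepsilon>0$. Then there is a continuous map $H:D\times[0,1]\to D$ such that, for all $y\in D$, $\tau\in[0,1]$ and $f\in\mathcal G$,*
$$H(y,0)=y,\qquad f(H(y,\tau))\le\max\{f(y),f(z)\},\qquad f(H(y,1))\le f(z)+\varepsilon.$$

*Proof* The map $Ty=y+\frac12\eta(z,y)$ is continuous from $D$ to $D$. Let $f\in\mathcal G$. On the compact set $\{f\ge f(z)+\varepsilon\}$ the continuous function $f-f\circ T$ is positive, so it is bounded below there by a positive constant. Moreover, $T$ maps $\{f\le f(z)+\varepsilon\}$ into itself. Since $f$ is bounded and $\mathcal G$ is finite, there is $N\ge1$ with $f(T^Ny)\le f(z)+\varepsilon$ for all $y\in D$ and $f\in\mathcal G$. Define
$$H\Big(y,\frac{k+s}{N}\Big)=T^ky+\frac s2\,\eta(z,T^ky),\quad k=0,\dots,N-1,\ s\in[0,1].$$
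This map is well defined and continuous, with $H(y,0)=y$ and $H(y,1)=T^Ny$. The middle inequality follows from (1.3) by induction on $k$. □

We now prove a fixed point principle in which points are compared only through function values. The approximation scheme follows Kakutani [13]. Using contractions in place of convex combinations is an idea familiar from Horvath [12].

**Lemma 2.4** *Let $D\subseteq K$ be nonempty, compact and invex, and let $\eta$ be continuous in its second argument. For each $f\in\mathcal Q(D)$, let $m_f:D\to R$ be upper semicontinuous. Suppose that for each $y\in D$ there is $x\in D$ with $f(x)\le m_f(y)$ for all $f\in\mathcal Q(D)$. Then there is $\bar y\in D$ with*
$$f(\bar y)\le m_f(\bar y),\quad\forall f\in\mathcal Q(D).$$

*Proof* The sets $\{y\in D:f(y)\le m_f(y)\}$ are closed. By compactness it suffices to treat a finite family $\mathcal G\subseteq\mathcal Q(D)$.

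Fix $\varepsilon>0$ and an $\varepsilon$-net $y_1,\dots,y_N$ in $D$. Choose $x_j\in D$ with $f(x_j)\le m_f(y_j)$ for all $f$. Let $H_j$ be given by Lemma 2.3 with $z=x_j$. For $\tau\in[0,1]^N$ set
$$p_0=x_1,\qquad p_j=H_j(p_{j-1},\tau_j)\quad(j=1,\dots,N),\qquad\sigma(\tau)=p_N.$$
The map $\sigma:[0,1]^N\to D$ is continuous. If $\tau_k=1$ for some $k$, then
$$f(\sigma(\tau))\le\max\{f(x_j):\tau_j>0\}+\varepsilon,\quad\forall f\in\mathcal G.\tag{2.1}$$
Indeed, $f(p_k)\le f(x_k)+\varepsilon$. Each later step either has $\tau_j=0$ and leaves the point unchanged, or has $\tau_j>0$ and gives $f(p_j)\le\max\{f(p_{j-1}),f(x_j)\}$.

Choose continuous functions $\psi_j:D\to[0,1]$ with $\psi_j(y)=1$ for $\|y-y_j\|\le\varepsilon$ and $\psi_j(y)=0$ for $\|y-y_j\|\ge2\varepsilon$. By Brouwer's theorem, $(\psi_1,\dots,\psi_N)\circ\sigma$ has a fixed point $\tau\in[0,1]^N$. Put $y^\varepsilon=\sigma(\tau)$. Then some $\tau_k$ equals $1$, and $\tau_j>0$ implies $\|y^\varepsilon-y_j\|<2\varepsilon$. By (2.1), for each $f\in\mathcal G$ there is $w_f^\varepsilon\in D$ with
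$$\|w_f^\varepsilon-y^\varepsilon\|<2\varepsilon,\qquad f(y^\varepsilon)\le m_f(w_f^\varepsilon)+\varepsilon.$$
Let $\varepsilon\to0$ along a sequence for which $y^\varepsilon$ converges to some $\bar y$. Continuity of $f$ and upper semicontinuity of $m_f$ give $f(\bar y)\le m_f(\bar y)$ for all $f\in\mathcal G$. □

**Lemma 2.5** *Let $\eta$ be radial and let $D\subseteq K$ be nonempty, compact and invex. Let $A_1,\dots,A_m$ be closed sets with union $D$, and let $z_1,\dots,z_m\in D$. Then there is $\bar y\in D$ with the following property: for every $f\in\mathcal Q(D)$ there is an index $i$ such that $\bar y\in A_i$ and*
$$f(\bar y+s\eta(z_i,\bar y))\ge f(\bar y),\quad\forall s\in(0,1).$$

*Proof* Put $I(y)=\{i:y\in A_i\}$. Since the sets $A_i$ are closed, $I(y')\subseteq I(y)$ for all $y'$ near $y$. Let $t_k=1/(k+1)$ for $k\ge1$. For fixed $k$, the functions
$$m_f(y)=\max_{i\in I(y)}f(y+t_k\eta(z_i,y))$$
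are therefore upper semicontinuous. They satisfy the hypothesis of Lemma 2.4, with $x=y+t_k\eta(z_i,y)$ for any $i\in I(y)$. Hence there is $y_k\in D$ with
$$f(y_k)\le\max_{i\in I(y_k)}f(y_k+t_k\eta(z_i,y_k)),\quad\forall f\in\mathcal Q(D).\tag{2.2}$$
Passing to a subsequence, we may assume that $y_k\to\bar y$.

Suppose that the asserted property fails for some $f\in\mathcal Q(D)$. Then for each $i\in I(\bar y)$ there is $s_i\in(0,1)$ with $f(\bar y+s_i\eta(z_i,\bar y))<f(\bar y)$. Put
$$x_{ik}=y_k+s_i\eta(z_i,y_k),\qquad\alpha_{ik}=\alpha(z_i,y_k,s_i).$$
For large $k$ we have $I(y_k)\subseteq I(\bar y)$. Also, for every $i\in I(\bar y)$ and large $k$, continuity gives $f(x_{ik})<f(y_k)$, and lower semicontinuity of $\alpha$ gives $\alpha_{ik}>t_k$. By (1.4) and the strict case of (1.3),
$$f(y_k+t_k\eta(z_i,y_k))=f\Big(y_k+\frac{t_k}{\alpha_{ik}}\,\eta(x_{ik},y_k)\Big)<f(y_k),\quad\forall i\in I(y_k).$$
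This contradicts (2.2). □

The point $\bar y$ does not depend on $f$. We may therefore choose $f$ after $\bar y$ is known, as we do in the next proof.

**Theorem 2.1** *Let $\eta$ be radial and let $D\subseteq K$ be nonempty, compact and invex. Assume that*

*(i) $\Theta$ satisfies (P) or (U) on $D$;*

*(ii) for each $y\in D$ there is $f_y\in\mathcal Q(D)$ such that, for all $z\in D$,*
$$\Theta(y,\eta(z,y))<0\ \Longrightarrow\ f_y(y+s\eta(z,y))<f_y(y)\ \text{ for some }s\in(0,1).$$

*Then $HS(\Theta,D)$ is nonempty and compact. Condition (ii) holds whenever $\eta$ is reversible and $g_\Theta(y,\cdot)\in\mathcal Q(D)$ for all $y\in D$.*

*Proof* The set $HS(\Theta,D)$ is closed, by Lemma 2.2 under (P) and directly under (U). Suppose that it is empty.

Each $y\in D$ then has a closed neighbourhood $A$ in $D$ and a point $z\in D$ such that $\Theta(y',\eta(z,y'))<0$ for all $y'\in A$. Under (U) this is immediate. Under (P), Lemma 2.2 gives $z\in D$ with $g_\Theta(z,y)>0$. This inequality persists on a neighbourhood of $y$, where pseudomonotonicity gives $\Theta(y',\eta(z,y'))<0$.

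By compactness there are closed sets $A_1,\dots,A_m$ with union $D$ and points $z_1,\dots,z_m\in D$ such that
$$\Theta(y,\eta(z_i,y))<0,\quad\forall y\in A_i.\tag{2.3}$$
Take $\bar y$ from Lemma 2.5 and use $f=f_{\bar y}$. For some $i$ with $\bar y\in A_i$, we get $f_{\bar y}(\bar y+s\eta(z_i,\bar y))\ge f_{\bar y}(\bar y)$ for all $s\in(0,1)$. By (ii), $\Theta(\bar y,\eta(z_i,\bar y))\ge0$, contrary to (2.3).

For the last assertion take $f_y=g_\Theta(y,\cdot)$, so that $f_y(y)=0$. Suppose that $f_y(y+s\eta(z,y))\ge0$ for all $s\in(0,1)$. By homogeneity, $\Theta(y,\cdot)$ is nonnegative at all vectors $-\beta\eta(y,y+s\eta(z,y))$ with $\beta>0$ and $0<s<1$. By continuity and (1.5), $\Theta(y,\eta(z,y))\ge0$. This proves (ii). □

**Theorem 2.2** *Let $K\subseteq R^n$ be nonempty, closed and invex, and let $\eta$ be radial and reversible. Let $\Phi$ and $\Psi$ be positively homogeneous and continuous in the second argument. Assume that*

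*(i) $\Psi$ satisfies (P) on $K$, and $\Phi$ satisfies (P) or (U) on $K$;*

*(ii) $g_\Phi(z,\cdot)$ and $g_\Psi(z,\cdot)$ belong to $\mathcal Q(K)$ for each $z\in K$.*

*Then $S_{HS}=S_M$, and the following statements are equivalent:*

*(a) $S_{HS}$ is nonempty and compact;*

*(b) there is a nonempty compact invex set $\Omega\subseteq K$ such that each $y\in\operatorname{cl}(K\setminus\Omega)$ admits $z\in K$ with $g_\Psi(z,y)>0$, and $z$ can be chosen in $\Omega$ when $y\in\Omega$.*

*If all the functions $g_\Psi(z,\cdot)$ are preinvex, these statements are also equivalent to*

*(c) for some $y_0\in K$, the set $L=\{y\in K:g_\Psi(z,y)\le g_\Psi(z,y_0)\ \ \forall z\in K\}$ is bounded.*

*If (b) holds, in particular if $K$ is compact, then $\aleph_{HS}$ is nonempty and compact. If in addition $\Phi$ satisfies (P), then $\aleph_{HS}=\aleph_M$ and this set is invex.*

*Proof* By Lemma 2.2, $S:=S_{HS}=S_M$ is closed and invex. Write $g=g_\Psi$, and put $p_F=\max_{z\in F}g(z,\cdot)$ for a nonempty finite set $F\subseteq K$. The sublevel sets of $p_F$ are closed and invex. For every compact set $B\subseteq K\setminus S$, a finite covering argument gives $F$ and $\varepsilon>0$ with
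$$p_F>\varepsilon\quad\text{on }B.\tag{2.4}$$

(b)⇒(a). Theorem 2.1 and Lemma 2.2(i) give a point $y\in HS(\Psi,\Omega)=M(\Psi,\Omega)$. By (b), $y\notin\operatorname{cl}(K\setminus\Omega)$, so $y\in S$ by Lemma 2.2(ii). Condition (b) also gives $S\subseteq\Omega$.

(a)⇒(b). Choose $r$ with $\|y\|<r$ on $S$. Take $F$ and $\varepsilon$ satisfying (2.4) for $\{y\in K:\|y\|=r\}$, and put
$$\Omega=\{y\in K:\|y\|\le r,\ p_F(y)\le\varepsilon\}.$$
For $y,z\in\Omega$, the segment $y+t\eta(z,y)$, $t\in[0,1]$, stays in $\{p_F\le\varepsilon\}$. It therefore never meets the sphere of radius $r$. Thus $\Omega$ is compact and invex. It is a neighbourhood of $S$ in $K$.

The set $S'=HS(\Psi,\Omega)=M(\Psi,\Omega)$ is compact and invex, and it contains $S$. By Lemma 2.2(ii), it is the disjoint union of the compact sets $S$ and $B=S'\cap\operatorname{cl}(K\setminus\Omega)$.

Suppose that $y\in B$. Take $F'$ and $\varepsilon'$ satisfying (2.4) for $B$. Apply Lemma 2.3 on $S'$ to the functions $g(w,\cdot)$, $w\in F'$, and to a point $z\in S$. It gives a path in $S'$ from $y$ to a point where $p_{F'}\le\varepsilon'$. That point lies in $S$, which contradicts the connectedness of the path. Hence $B=\emptyset$.

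Thus no point of $\Omega\cap\operatorname{cl}(K\setminus\Omega)$ belongs to $M(\Psi,\Omega)$. Since no point of $K\setminus\Omega$ belongs to $S_M$, (b) follows.

Now assume that the functions $g(z,\cdot)$ are preinvex.

(a)⇒(c). For $y_0\in S$ we have $L\subseteq S$.

(c)⇒(b). Choose $r$ with $\|y\|<r$ on $L$. By compactness there are a nonempty finite set $F\subseteq K$ and $\delta>0$ such that
$$q(y):=\max_{z\in F}\,[g(z,y)-g(z,y_0)]\ge\delta\quad\text{for }y\in K,\ \|y\|=r.$$
The function $q$ is preinvex and $q(y_0)=0$.

Let $y\in K$ with $\|y\|>r$, and put $y'=y+\eta(y_0,y)$. Preinvexity and continuity give $y'\in L$. Hence $w=y+t\eta(y_0,y)$ has norm $r$ for some $t\in(0,1)$. We obtain
$$\delta\le q(w)\le(1-t)q(y),\qquad(1-t)(\|y\|-r)\le(1-t)\|y'-y\|=\|y'-w\|\le2r.$$
So $q(y)\ge\delta(\|y\|-r)/(2r)$. Since $p_F\ge q+\min_{z\in F}g(z,y_0)$, all sublevel sets of $p_F$ are compact. Choose $c>0$ with $p_F\le c$ on $F$, and let $\Omega=\{p_F\le c\}$. Then $F\subseteq\Omega$, and $p_F\ge c>0$ on $\operatorname{cl}(K\setminus\Omega)$. This is (b).

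Finally, suppose that (b) holds; for compact $K$ one may take $\Omega=K$. Then $S$ is nonempty, compact and invex. Theorem 2.1 with $D=S$ and $\Theta=\Phi$ shows that $\aleph_{HS}$ is nonempty and compact. If $\Phi$ satisfies (P), Lemma 2.2(i) gives the remaining assertions. □

**Corollary 2.1** *Under (A0)–(A4), the sets $\aleph_{HS}$ and $\aleph_M$ coincide and are nonempty, compact and invex. Thus the main theorem of [5] holds without (A5).*

*Proof* The kernel is radial with $\alpha=t$, and it is reversible by Lemma 2.1(i). Conditions (i) and (ii) of Theorem 2.2 follow from (A2) and (A3). It remains to check (c).

Let $\Omega$ be as in (A4), and let $y=\sum_jt_jz_j$ be a convex combination of points of $\Omega$ with all $t_j>0$. Then $\sum_jt_j\eta(z_j,y)=0$. Generalized suboddness gives $\Psi(y,\eta(z_j,y))\ge0$ for some $j$, and hence $g_\Psi(z_j,y)\le0$. So $z\mapsto\{y\in\Omega:g_\Psi(z,y)\le0\}$ is a KKM mapping on $\Omega$ with compact values. By the Fan-KKM theorem [9], these values have a common point $y_0$. For this $y_0$, (A4) gives $L\subseteq\Omega$. □

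*Remark 2.1* Condition (b) adapts the truncation device of Hartman and Stampacchia [11]. For convex $K$, $\eta(z,y)=z-y$ and $\Psi(y,d)=\langle G(y),d\rangle$, condition (c) says that no nonzero recession direction $d$ of $K$ satisfies $\langle G(z),d\rangle\le0$ for all $z\in K$. The equivalence of (a) and (c) therefore extends the criterion of Crouzeix [7] to invex sets.

*Remark 2.2* Suppose that $S_{HS}$ is nonempty but unbounded and that $\Phi$ satisfies (P). The equivalences of Theorem 2.2, applied with $(S_{HS},\Phi)$ in place of $(K,\Psi)$, then characterize when $\aleph_{HS}=\aleph_M$ is nonempty and compact.

The first example shows that Theorem 2.2 covers kernels outside all three classes of Lemma 2.1. The second shows that its hypotheses do not imply the KKM property.

*Example 2.1* For $y=(x,u)\in R^3\times R$ put $e(y)=u-\|x\|$, and let
$$K=\{y:\|x\|\le1,\ 0\le e(y)\le1\}.$$
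For $z=(x',u')$ define $\eta(z,y)=(\delta,\mu)$. Here $\delta=(x'-x)/8$, and $\mu$ is the point nearest to $(u'-u)/8$ in the nonempty interval
$$I(y,\delta)=[\,2\|\delta\|-e(y),\ 1-e(y)-2\|\delta\|\,].$$
This kernel is continuous and vanishes on the diagonal. For $y_t=y+t\eta(z,y)$ we have $|e(y_t)-e(y)-t\mu|\le t\|\delta\|$, so $K$ is invex. Since $\lambda I(y,\delta)\subseteq I(y,\lambda\delta)$ for $\lambda\in[0,1]$, (1.4) holds with $\alpha=t/8$.

We have $\eta(y,y_s)=-\frac s8\eta(z,y)$ as soon as
$$\min\{e(y_s),1-e(y_s)\}\ge s(|\mu|+2\|\delta\|)/8.$$
This inequality holds for small $s>0$. That is clear if $0<e(y)<1$. If $e(y)\in\{0,1\}$, then $|\mu|\ge2\|\delta\|$ and $|e(y_s)-e(y)|\ge s|\mu|/2$, which suffices. So $\eta$ is reversible, and it violates Condition C.

Let $y=0$ and $z_\pm=((\pm\frac12,0,0),\frac12)$. The last components of $\eta(z_\pm,y)$ and $\eta(y,z_\pm)$ equal $\frac18$, while that of $\eta(\frac12(z_++z_-),y)$ equals $\frac1{16}$. Hence $\eta$ is neither affine in its first argument nor skew.

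Take $\Psi(y,d)=(1+u^2)x_1d_1$ and $\Phi(y,d)=x_2d_2$. Both satisfy (P). The functions $g_\Psi(z,\cdot)$ and $g_\Phi(z,\cdot)$ are affine functions of $x$, so they belong to $\mathcal Q(K)$, although they are not all preinvex. Theorem 2.2 applies. The solution set $\aleph_{HS}=\aleph_M=\{y\in K:x_1=x_2=0\}$ is not convex.

*Example 2.2* Let $K=[-1,1]\times R$, $\pi(y)=y_2-y_1^2$, $\eta(z,y)=(0,\pi(z)-\pi(y))$ and $\Phi(y,d)=\Psi(y,d)=\pi(y)d_2$. Then $g_\Psi(z,y)=\pi(z)(\pi(y)-\pi(z))$ is preinvex in $y$. All hypotheses of Theorem 2.2 hold, including (c) with $y_0=0$. However, $y=(0,2)$ is the midpoint of $z_\pm=(\pm1,2)$, and $g_\Psi(z_\pm,y)=1$. So $z\mapsto\{y:g_\Psi(z,y)\le0\}$ is not a KKM mapping.

In the next two examples $K$ is compact, $\Phi=0$, and $J$ is the rotation of $R^2$ through a right angle.

*Example 2.3* Reversibility cannot be deleted from Theorem 2.2. Let $X=\{u\in R^2:1\le\|u\|^2\le2\}$. For $u\in X$, let $v(u)$ be the unit vector with $\langle u,v(u)\rangle=(1-\|u\|^2)/2$ and $\langle Ju,v(u)\rangle>0$. The map $v$ is continuous, and
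$$\|u+tv(u)\|^2=(1-t)\|u\|^2+t+t^2\in[1,2],\quad t\in[0,1].$$
Let $K=[0,1]\times X$. For $y=(a,u)$ and $z=(a',u')$ define
$$\eta(z,y)=\big(a'-a,\ (a'-a)^+v(u)\big),$$
$$\Psi(y,(\delta,d))=\delta+2\max\big\{-\langle v(u),d\rangle,\ \min\{\|d\|,-\delta\}\big\}.$$
Then $\eta$ is continuous and (A0) holds. The bifunction $\Psi$ is continuous and positively homogeneous in the direction. It is generalized subodd, because $\Psi(y,\cdot)$ has a linear minorant. Considering the cases $a'\ge a$ and $a'<a$ separately gives
$$\Psi(y,\eta(z,y))=-|a'-a|,\qquad g_\Psi(z,y)=|a'-a|.$$
Thus $\Psi$ satisfies (P) and $g_\Psi(z,\cdot)$ is preinvex. Nevertheless, $S_{HS}=S_M=\emptyset$.

*Example 2.4* Hypothesis (ii) cannot be deleted from Theorem 2.2. Let $K=\{y\in R^2:1\le\|y\|\le3\}$. Put $\eta(y,y)=0$, and for $z\ne y$ put
$$\eta(z,y)=\min\{\|z-y\|,\ \|y\|-1+\langle y,\theta\rangle^+\}\,\theta,\qquad\theta=\frac{z-y}{\|z-y\|}.$$
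This kernel is continuous and (A0) holds. If $\eta(z,y)\ne0$ and $0<s<1$, then $y_s=y+s\eta(z,y)$ has norm greater than $1$. So $\eta(y,y_s)$ is a positive multiple of $-\theta$, and $\eta$ is reversible.

The bifunction $\Psi(y,d)=\langle Jy,d\rangle$ satisfies (P), since $g_\Psi(z,y)=-\Psi(y,\eta(z,y))$. But $\Psi(y,\eta(z,y))<0$ for $z=-Jy$ when $\|y\|>1$, and for $z=2y-Jy$ when $\|y\|=1$. Hence $S_{HS}=\emptyset$.

## 3 Applications

We apply the results of Sect. 2 to variational-like inequalities and to minimization over their solution sets.

**(I) Bilevel variational-like inequalities.** Given $F,G:K\to R^n$, let
$$S_G=\{y\in K:\langle G(y),\eta(z,y)\rangle\ge0\ \ \forall z\in K\},$$
and consider the problem
$$\text{find }x\in S_G\text{ such that }\langle F(x),\eta(y,x)\rangle\ge0,\quad\forall y\in S_G.\tag{3.1}$$
The case of convex $K$, $\eta(z,y)=z-y$ and pseudomonotone $F,G$ is treated in [5, Theorem 3.1].

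**Theorem 3.1** *Let $K$ be nonempty, closed and invex, let $\eta$ be radial and reversible, and let $F,G$ be continuous. Assume that*

*(i) $\Psi(y,d)=\langle G(y),d\rangle$ is $\eta$-pseudomonotone and satisfies condition (b) of Theorem 2.2;*

*(ii) $-\langle G(z),\eta(z,\cdot)\rangle$ and $-\langle F(z),\eta(z,\cdot)\rangle$ belong to $\mathcal Q(K)$ for all $z\in K$.*

*Then the solution set of (3.1) is nonempty and compact.*

*Proof* The bifunction $\Psi$ satisfies (P), and $\Phi(x,d)=\langle F(x),d\rangle$ satisfies (U). Apply Theorem 2.2. □

For some non-affine kernels, Theorem 2.1 solves the single-level problem for every continuous operator. The next example uses the kernel that aligns the phases of two complex vectors.

*Example 3.1* Identify $\mathbb C^m$ with $R^{2m}$, and denote the Hermitian product by $(\cdot,\cdot)$. Let
$$\rho(y,c)=\min_{|\omega|=1}\|y-\omega c\|=\big(\|y\|^2+\|c\|^2-2|(y,c)|\big)^{1/2}.$$
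This is a pseudometric, and $|(y,c)|\ge\|c\|(\|c\|-\rho(y,c))$. Fix a unit vector $a$ and let $K=\{y:\rho(y,a)\le\frac1{20}\}$, a tube around a circle. For $y,z\in K$ put $\eta(z,y)=\omega z-y$, where $|\omega|=1$ and $(\omega z,y)>0$. We claim that $S_G\ne\emptyset$ for every continuous $G$.

Let $\rho(c,a)\le\frac1{10}$, $d=\eta(z,y)$, $y_t=y+td$ and $\varphi(t)=\rho(y_t,c)^2$. For $t\in[0,1]$ we have $\varphi(t)\le\frac1{16}$ and $|(y_t,c)|>\frac12$. At a given $t$, rotate the phase of $c$ so that $(y_t,c)>0$. Since $\operatorname{Im}(d,y_t)=0$,
$$\varphi''(t)=2\|d\|^2-\frac{2\big(\operatorname{Im}(d,c-y_t)\big)^2}{(y_t,c)}\ge2\|d\|^2\Big(1-\frac{\varphi(t)}{(y_t,c)}\Big)\ge0.$$
As $\varphi(1)=\rho(z,c)^2$, the set $K$ is invex (take $c=a$) and $\rho(\cdot,c)^2$ is preinvex. Also $\eta(y,y_t)=-td$, so the continuous kernel $\eta$ is radial by Lemma 2.1(iii).

Given $y\in K$, let $w$ be the orthogonal projection of $G(y)$ onto the real hyperplane $\{d:\operatorname{Im}(d,y)=0\}$. For small $\varepsilon>0$, the point $c=y-\varepsilon w$ satisfies $\rho(c,a)\le\frac1{10}$ and $(y,c)>0$. Then $\varphi'(0)=2\varepsilon\langle G(y),\eta(z,y)\rangle$ for every $z\in K$. Thus $f_y=\rho(\cdot,c)^2$ satisfies condition (ii) of Theorem 2.1. Since (U) holds, the claim follows.

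**(II) Minimization with an invex equilibrium constraint.** Consider the problem
$$\min_{x\in S_{HS}}f(x).\tag{3.2}$$

**Theorem 3.2** *Let $K$, $\eta$ and $\Psi$ satisfy the hypotheses of Theorem 2.2 together with condition (b). Then (3.2) has a nonempty compact solution set for every lower semicontinuous $f:K\to R$.*

*Proof* By Theorem 2.2 with $\Phi=0$, the set $S_{HS}$ is nonempty and compact. The Weierstrass theorem completes the proof. □

For comparison, [5, Theorem 3.3] concerns $n=1$. It requires a differentiable objective with $f$ and $-f$ preinvex, and a second coercivity condition.
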